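# INTERPOLATING REWARD REGRESSION AND THE PROJECTED BELLMAN EQUATION CAN BE WORSE THAN BOTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With successor features (SFs), the task vector can be fitted by reward regression, by the projected Bellman equation, or by a recently proposed mixture of the two with weight $\eta$. The known worst-case guarantee improves monotonically in $\eta$. We show that the error itself can be far larger at interior $\eta$ than at both endpoints, and that better features need not help. We consider exact SFs, on-policy sampling, and the largest Q-function error over rewards of unit norm. For every discount $\gamma\ge1/2$, we construct arbitrarily large MDPs in which three features give both endpoints bounded error under every fully supported policy. In the same MDPs, every policy-independent feature map of dimension at most $|\mathcal S|/4$ has error $\Omega(\theta_\eta)$ under some policy, where

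$$\theta_\eta:=\frac{\eta(1-\eta)}{(1-(1-\eta)\gamma)\sqrt{1-\gamma}}.$$

A matching upper bound shows that $1+\theta_\eta$ is the exact order of the worst-case loss relative to the worse endpoint. If the features may instead be tuned to a single policy, tripling their number brings every $\eta$ within a constant factor of the best reward regression. For fixed $\eta>0$, no smaller multiple does so in the worst case.

## 1 INTRODUCTION

Successor features represent the Q-functions of many tasks and policies through one feature map (Dayan, 1993; Barreto et al., 2017). Each policy contributes the discounted sum of its future features, and each reward contributes a task vector. The framework is useful when a small feature map serves all of them.

The task vector is usually obtained from the projected reward equation (PRE) or the projected Bellman equation (PBE). Anonymous (2027) joins these by an interpolated equation with parameter $\eta\in[0,1]$ and proves an on-policy approximation factor that decreases from PRE ($\eta=0$) to PBE ($\eta=1$). In that paper's policy-evaluation experiments, the actual error is also non-increasing in $\eta$. This suggests two improvements of the theory. One might hope that the interpolated estimator is never much worse than both endpoints. Failing that, one might hope to remove the loss by choosing suitable features.

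We determine how far these improvements are possible, for exact SFs, on-policy sampling and the worst reward of unit norm. In particular, **i)** we prove that interpolation loses at most a factor $1+9\theta_\eta$ relative to the worse endpoint; **ii)** we show that this order is attained for $\gamma\ge1/2$, and that it persists when a constant fraction of the tabular number of features is shared across policies, although each endpoint needs only three; **iii)** we show that for a single policy, the worst-case feature overhead of any fixed $\eta>0$ over reward regression is a factor of exactly three.

## 2 PRELIMINARIES

**Notations.** $\langle x,y\rangle:=x^\top D_\mu y$, where $D_\mu$ is the diagonal matrix of the sampling distribution. Unless marked otherwise, norms, adjoints $T^*$, distances, orthogonal projections $\Pi_X$ and singular values $s_1(T)\ge s_2(T)\ge\cdots$ refer to this inner product. The Euclidean norm is $|\cdot|_2$, and $\mathbf 1$ is the constant function.

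**Markov Decision Process.** We consider a finite MDP with discount $\gamma\in(0,1)$, whose action sets may depend on the state. A policy $\pi$ induces a transition matrix $P^\pi$ on state–action pairs. Throughout, $\mu$ is a stationary distribution of $P^\pi$ with full support. With $G_\pi:=(I-\gamma P^\pi)^{-1}$, the Q-function of a reward vector $R$ is $Q^\pi=G_\pi R$.

**Successor features.** A feature matrix $\Phi$ has $d$ linearly independent columns, and its SF matrix is $\Psi_\pi=G_\pi\Phi$. Let $C_\eta:=(1-\eta)I+\eta G_\pi$. The interpolated task vector $w_\eta$ of Anonymous (2027) solves

$$B_\eta^\top D_\mu(R-\Phi w_\eta)=0,\qquad B_\eta:=(1-\eta)\Phi+\eta\Psi_\pi=C_\eta\Phi. \tag{1}$$

The solution is unique by Lemma A.1. Features are fixed before the task is known, so we measure

$$\mathrm{Err}_\eta(\Phi,\pi):=\sup_{\|R\|\le1}\|Q^\pi-\Psi_\pi w_\eta\|.$$

Neither $w_\eta$ nor $\mathrm{Err}_\eta$ changes when $\mu$ is rescaled, and our constructions use unnormalized masses.

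**Related Works.** The closest result is Proposition 4.2(i) of Anonymous (2027). It bounds the squared error of $w_\eta$ by

$$\kappa_\eta^{\rm stat}=\frac{[1+(1-\eta)\gamma^2]^2}{(1-\gamma^2)[1-(1-\eta)^2\gamma^2]}$$

times that of the best task vector, extending the guarantee of Tsitsiklis and Van Roy (1997) for temporal-difference (TD) learning. Mixtures of TD and residual updates go back to Baird (1995), and Scherrer (2010) interprets both endpoints as oblique projections.

Mou et al. (2020) and Amortila et al. (2023) prove information-theoretic lower bounds on approximation factors in linear policy evaluation. In those results the features belong to the hard instance. Our lower bounds concern the particular estimator (1), but they allow the learner to choose the features with full knowledge of the MDP.

For a single policy, Le Lan et al. (2023) show that singular vectors of $G_\pi$ give optimal representations for Monte Carlo and residual fitting, on average over rewards. Outside the symmetric case, they characterize the best representation for TD through an optimization problem. Section 5 determines its feature overhead under the worst-case criterion. Ollivier (2025) identifies optimal SF features for strongly regularized control with reward regression, and Tu et al. (2026) study task inference beyond least squares. These works do not treat the interpolated equation. Table 1 summarizes our results.

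Table 1: Features needed to stay within a constant factor of reward regression as $\gamma\to1$, with $\eta$ fixed.

| Setting | $\eta=0$ | $0<\eta<1$ | $\eta=1$ |
|---|---|---|---|
| Shared by policies, two-room MDP (Theorem 4.1) | 3 suffice | at least $n-1$ | 3 suffice |
| Tuned to one policy, worst MDP (Theorem 5.1) | $d$ | $3d-6$ to $3d$ | $3d-6$ to $3d$ |

## 3 ERROR ALONG THE INTERPOLATION PATH

In this section, we bound the interpolated error in terms of the endpoint errors. We then give a necessary condition for accuracy that distinguishes interior values of $\eta$ from both endpoints.

### 3.1 Comparison with the Endpoints

**Theorem 3.1 (Upper bound).** *For every MDP, policy and feature matrix as in Section 2, and every $\eta\in[0,1]$,*

$$\mathrm{Err}_\eta(\Phi,\pi)\le(1+9\theta_\eta)\max\{\mathrm{Err}_0(\Phi,\pi),\mathrm{Err}_1(\Phi,\pi)\}.$$

The proof is given in Appendix A.1. For $\gamma\ge1/2$ we have, up to absolute constants,

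$$\theta_\eta\asymp\min\left\{\frac{\eta}{(1-\gamma)^{3/2}},\ \frac{1-\eta}{(1-\gamma)^{1/2}}\right\}. \tag{2}$$

The loss is therefore bounded within distance $(1-\gamma)^{3/2}$ of PRE and within distance $(1-\gamma)^{1/2}$ of PBE. For example, the value $\eta=0.99$ used by Anonymous (2027) has $\theta_\eta\le0.1$ whenever $\gamma\le0.99$.

### 3.2 A Necessary Condition on the Features

**Lemma 3.2.** *For every function $f$ on state–action pairs,*

$$\mathrm{dist}\big(C_\eta^{-1}f,\ \mathrm{col}(\Phi)\big)\le2\,\mathrm{Err}_\eta(\Phi,\pi)\,\|(I-\gamma P^\pi)^*f\|.$$

The proof is given in Appendix A.2. It is a duality argument of Aubin–Nitsche type (see Arendt et al., 2019). If $f$ changes slowly under the time-reversed chain, accurate features must nearly contain

$$C_\eta^{-1}f=(I-\gamma P^\pi)\big(I-(1-\eta)\gamma P^\pi\big)^{-1}f.$$

Suppose that $f$ depends only on the state. At $\eta=0$ the required feature is $f$. At $\eta=1$ it is $f(s)-\gamma\,\mathbb E[f(s')\mid s,a]$. Neither depends on the policy. At interior $\eta$, all powers of $P^\pi$ appear, so different policies can require different features.

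## 4 LOWER BOUND FOR SHARED FEATURES

We now turn the preceding observation into an example.

**Two-room MDP.** Fix an even $n\ge4$. The states are two rooms $o_0,o_1$, entrances $e_1,\dots,e_n$ and junctions $t_1,\dots,t_n$. Each junction has two actions, and every other state has one.

- From $o_0$, the agent stays with probability $\gamma$ and otherwise moves to $o_1$.
- From $o_1$, it stays with probability $\gamma$ and otherwise moves to a uniformly random entrance.
- From $e_i$, it moves to $t_i$.
- At $t_i$, action $a\in\{0,1\}$ leads to $o_a$.

A policy is *fully supported* if it gives both actions positive probability at every junction. Let $\Phi^\circ$ consist of the indicators of three sets of pairs: $\{o_0\}$, $\{(t_i,0):1\le i\le n\}$, and all remaining pairs.

**Theorem 4.1 (Interior values are worse than both endpoints).** *Let $\gamma\in[1/2,1)$. The following holds in the two-room MDP.*

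*(i) **(Endpoints.)** For every fully supported policy $\pi$,*

$$\mathrm{Err}_0(\Phi^\circ,\pi)\le5,\qquad\mathrm{Err}_1(\Phi^\circ,\pi)\le50.$$

*(ii) **(Interior.)** For every feature matrix $\Phi$ with $d\le n-1$ columns, there is a fully supported policy $\pi$ such that, for all $\eta\in(0,1)$,*

$$\mathrm{Err}_\eta(\Phi,\pi)\ge\frac{\gamma^2}{20}\,\theta_\eta\sqrt{1-\frac d{n-1}}.$$

The proof is given in Appendix B. Since $|\mathcal S|=2n+2$, the last bound is at least $\gamma^2\theta_\eta/35$ whenever $d\le|\mathcal S|/4$. The features in (ii) may depend on the MDP, on $\gamma$ and on the intended $\eta$. The only restriction is that they are chosen before the policy. Every policy receives its own exact SFs and its own stationary distribution, so neither SF error nor distribution shift contributes to the loss.

**Corollary 4.2 (Exact order of the loss).** *For $\gamma\ge1/2$ and $\eta\in[0,1]$, the smallest factor $\rho$ that can replace $1+9\theta_\eta$ in Theorem 3.1 satisfies*

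$$\max\{1,\theta_\eta/4000\}\le\rho\le1+9\theta_\eta.$$

The proof is given in Appendix B.3. By (2), both neighborhoods identified in Section 3.1 have the optimal order. We have not optimized the absolute constants.

**Remark 4.3 (Relation to the earlier guarantee).** *For fixed $\eta\in(0,1)$, both $\kappa_\eta^{\rm stat}$ and $\theta_\eta^2$ have order $1/(1-\gamma)$. The order of the earlier guarantee therefore cannot be improved, even if its benchmark is weakened from the best task vector to the worse endpoint. The two-room chain is not reversible, unlike the chains on which Anonymous (2027) observes monotone errors.*

**Remark 4.4 (Mixing equations and mixing solutions).** *By convexity, the vector $(1-\eta)w_0+\eta w_1$ is never worse than both endpoints. The loss arises because (1) mixes the equations that define them.*

## 5 FEATURES TUNED TO A SINGLE POLICY

We next ask what remains of the loss when the features may depend on the policy. Fix $\pi$, and let $W_\eta(d)$ be the infimum of $\mathrm{Err}_\eta(\Phi,\pi)$ over feature matrices with at most $d$ columns.

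The map $R\mapsto\Psi_\pi w_\eta$ has rank at most $d$, so $W_\eta(d)\ge s_{d+1}(G_\pi)$ by the Eckart–Young–Mirsky theorem. Regression on the top $d$ right singular vectors of $G_\pi$ attains this value. Hence

$$W_0(d)=s_{d+1}(G_\pi)\le W_\eta(d).$$

With optimal features, reward regression is thus the best member of the family. The next theorem determines how many more features the other members need.

**Theorem 5.1 (The overhead is three).**

*(i) For every MDP and policy as in Section 2, every $d\ge1$ and every $\eta\in[0,1]$,*

$$W_\eta(3d)\le15\,W_0(d).$$

*(ii) For every $d\ge3$ there is $c_d>0$ with the following property. If $\eta\in(0,1]$ and $\tau:=\eta\gamma/(1-\gamma)\ge1/c_d$, then some irreducible, aperiodic single-action MDP has*

$$W_\eta(3d-7)\ge c_d\,\tau^{1/6}\,W_0(d)>0.$$

The proof is given in Appendix C. For fixed $\eta>0$ and any $k<3$, part (ii) rules out a bound $W_\eta(\lfloor kd\rfloor)=O(W_0(d))$ that is uniform in $d$ and $\gamma$. This includes PBE itself. In the construction, $\mathrm{col}(B_\eta)$ must nearly contain the slow functions of both the forward and the reversed chain. Their differences make (1) almost singular, and a third group of features is needed to repair it.

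## 6 CONCLUSION

For exact SFs, on-policy sampling and $\gamma\ge1/2$, interpolating PRE and PBE can increase the worst-reward error by a factor of exact order $1+\theta_\eta$ over the worse endpoint. With features shared across policies, removing this loss can require a number of features linear in the number of states. With features tuned to one policy, the worst-case overhead is a factor of three. These results concern policy evaluation, and we make no claim about the return of the deep control algorithm. We also do not know whether the exponent $1/6$ in Theorem 5.1 is optimal.

## A OMITTED PROOFS IN SECTION 3

Throughout the appendices, write

$$P=P^\pi,\quad A=I-\gamma P,\quad G=A^{-1},\quad C=C_\eta,\quad\mathcal F=\mathrm{col}(\Phi),\quad q=1-\gamma,\quad\delta=(1-\eta)\gamma.$$

If an operator $T$ has positive semidefinite symmetric part, Cauchy–Schwarz gives

$$\langle a,Tb\rangle+\langle b,Ta\rangle\le2\sqrt{\langle a,Ta\rangle\langle b,Tb\rangle}. \tag{3}$$

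**Lemma A.1.** *For every $y$,*

$$\langle y,Gy\rangle\ge\max\{\tfrac12\|y\|^2,\ q\|Gy\|^2\},\qquad\langle y,Cy\rangle\ge\max\{\tfrac12\|y\|^2,\ (1-\delta)\langle y,Gy\rangle\}.$$

*In particular, $\|C^{-1}\|\le2$ and (1) has a unique solution.*

*Proof.* Stationarity and Jensen's inequality give $\|P\|\le1$. Put $h=Gy$. Then $\langle y,Gy\rangle=\langle Ah,h\rangle\ge q\|h\|^2$. Squaring $\|h-y\|=\gamma\|Ph\|\le\|h\|$ gives $2\langle y,h\rangle\ge\|y\|^2$. This also yields the first bound for $C$.

Since $\|G\|\le1/q$, we have $\|y\|^2\ge q\langle y,Gy\rangle$. The second bound for $C$ follows from $(1-\eta)q+\eta=1-\delta$. Finally, the matrix $B_\eta^\top D_\mu\Phi$ has quadratic form $\langle C\Phi w,\Phi w\rangle>0$ for $w\ne0$, so it is invertible. □

The residual $r_\eta:=R-\Phi w_\eta$ is the unique element of $R+\mathcal F$ orthogonal to $C\mathcal F$. The Q-function error equals $Gr_\eta$.

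### A.1 Proof of Theorem 3.1

*Proof.* If $\mathcal F$ is the whole space, all errors vanish. Otherwise $\sigma:=\mathrm{Err}_0$ is the norm of $G$ on $\mathcal F^\perp$, and $\sigma\ge1/2$ because $\|A\|\le2$. Fix $R$ with $\|R\|\le1$.

*Comparison with PRE.* Let $y=r_0-r_\eta\in\mathcal F$ and $b=\langle y,Gy\rangle$. Since $r_\eta\perp Cy$ and $r_0\perp y$,

$$(1-\delta)b\le\langle Cy,y\rangle=\langle Cy,r_0\rangle=\eta\langle Gy,r_0\rangle.$$

We have $\|r_0\|\le1$, $\|Gr_0\|\le\sigma$ and $\|y\|\le\sqrt{2b}$. By (3),

$$\langle Gy,r_0\rangle\le2\sqrt{b\sigma}+\sigma\sqrt{2b}\le3\sqrt2\,\sigma\sqrt b.$$

Thus $\sqrt b\le3\sqrt2\,\eta\sigma/(1-\delta)$. Using $\|Gy\|\le\sqrt{b/q}$, we obtain

$$\|Gr_\eta\|\le\left(1+\frac{3\sqrt2\,\eta}{(1-\delta)\sqrt q}\right)\mathrm{Err}_0.$$

*Comparison with PBE.* Now let $y=r_1-r_\eta\in\mathcal F$ and $b=\langle y,Gy\rangle$. Since $r_1\perp Gy$ and $\|r_1\|\le2\|Gr_1\|$,

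$$(1-\delta)b\le\langle Cy,r_1\rangle=(1-\eta)\langle y,r_1\rangle\le2\sqrt2\,(1-\eta)\sqrt b\ \mathrm{Err}_1.$$

In the same way,

$$\|Gr_\eta\|\le\left(1+\frac{2\sqrt2\,(1-\eta)}{(1-\delta)\sqrt q}\right)\mathrm{Err}_1.$$

The claim follows from $\min\{\eta,1-\eta\}\le2\eta(1-\eta)$ and $6\sqrt2<9$. □

### A.2 Proof of Lemma 3.2

*Proof.* The residual map $R\mapsto r_\eta$ and its adjoint are

$$J=I-\Phi(B_\eta^\top D_\mu\Phi)^{-1}B_\eta^\top D_\mu,\qquad J^*=I-B_\eta(\Phi^\top D_\mu B_\eta)^{-1}\Phi^\top D_\mu.$$

Hence $J^*f=f-Cy$ for some $y\in\mathcal F$. Also $J^*f=(GJ)^*A^*f$ and $\|GJ\|=\mathrm{Err}_\eta$. Therefore

$$\|C^{-1}f-y\|\le2\|J^*f\|\le2\,\mathrm{Err}_\eta\,\|A^*f\|.\qquad\square$$

## B OMITTED PROOFS IN SECTION 4

We identify each single-action state with its state–action pair. Write $\pi_i(a)=\pi(a\mid t_i)$ and $\bar\pi_a=\frac1n\sum_i\pi_i(a)$. For a fully supported policy the chain is irreducible, and flow balance gives the stationary masses

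$$\mu(o_1)=1,\qquad\mu(o_0)=\bar\pi_0,\qquad\mu(e_i)=q/n,\qquad\mu(t_i,a)=q\,\pi_i(a)/n.$$

Their total is at most $3$, since $q\le1/2$. Let $f$ be the indicator of $o_0$.

### B.1 Proof of Theorem 4.1(i)

*Proof.* We first show that

$$r\perp\{\mathbf 1,f\}\quad\Longrightarrow\quad\|Gr\|\le5\|r\|. \tag{4}$$

Let $\bar r_e=\frac1n\sum_ir(e_i)$ and $\bar r_t=\frac1n\sum_{i,a}\pi_i(a)r(t_i,a)$. The hypothesis says that $r(o_0)=0$ and $r(o_1)=-q(\bar r_e+\bar r_t)$. Put $h=Gr$, $h_a=h(o_a)$ and $\bar h=\bar\pi_0h_0+\bar\pi_1h_1$.

The Bellman equation at $o_0$ gives $h_0=\gamma h_1/(1+\gamma)$, so $|\bar h|\le|h_1|$. At $o_1$ it gives

$$h_1=r(o_1)+\gamma^2h_1+\gamma q\,(\bar r_e+\gamma\bar r_t+\gamma^2\bar h).$$

Substituting $r(o_1)$ and dividing by $q$,

$$(1+\gamma)h_1-\gamma^3\bar h=-q\,\bar r_e-q(1+\gamma)\bar r_t.$$

The left side has absolute value at least $|h_1|$. By Jensen's inequality, $q(\bar r_e^2+\bar r_t^2)\le\|r\|^2$. Hence $|h_1|\le\sqrt{5q}\,\|r\|$.

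Let $h'$ vanish on the rooms, with $h'(t_i,a)=r(t_i,a)$ and $h'(e_i)=r(e_i)+\gamma\sum_a\pi_i(a)r(t_i,a)$. Then $\|h'\|\le2\|r\|$, and $|h-h'|\le|h_1|$ at every pair. Therefore $\|h\|\le(2+\sqrt{15q})\|r\|\le5\|r\|$, which proves (4).

Now take $\mathcal F=\mathrm{col}(\Phi^\circ)$. It contains $\mathbf 1$ and $f$, so (4) gives $\mathrm{Err}_0\le5$.

It also contains $A\mathbf 1=q\mathbf 1$ and $Af$, because $Pf-\gamma f$ is the indicator of $\{(t_i,0):1\le i\le n\}$. Thus $\mathbf 1,f\in G\mathcal F$, and (4) applies to the PBE residual $r_1\perp G\mathcal F$.

It remains to bound $\|r_1\|$. The vector $y=G^*r_1$ is orthogonal to $\mathcal F$. By (4), $\|y\|^2=\langle r_1,Gy\rangle\le5\|r_1\|\|y\|$. Since $G(R-r_1)\in G\mathcal F$,

$$\tfrac12\|r_1\|^2\le\langle r_1,Gr_1\rangle=\langle r_1,GR\rangle=\langle y,R\rangle\le5\|r_1\|\|R\|.$$

Hence $\|Gr_1\|\le5\|r_1\|\le50\|R\|$. □

### B.2 Proof of Theorem 4.1(ii)

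*Proof.* *Choice of policy.* Let $\mathcal K\subseteq\mathbb R^n$ be spanned by the all-ones vector and the restrictions of the columns of $\Phi$ to the entrances. Draw $z$ uniformly from the vectors in $\{\pm1\}^n$ with zero sum. Its covariance is $\frac n{n-1}$ times the Euclidean projection onto the zero-sum subspace. Its expected squared Euclidean distance to $\mathcal K$ is therefore at least $\frac n{n-1}(n-1-d)$. Fix such a $z$ with

$$\min_{y\in\mathcal K}|z-y|_2^2\ge n\left(1-\frac d{n-1}\right), \tag{5}$$

and set $\pi_i(0)=\frac12+\frac38z_i$. This policy does not depend on $\eta$, and it has $\bar\pi_0=1/2$.

*The function $f$ is slow under time reversal.* We have $P^*f=\gamma$ at $o_0$, $P^*f=q/2$ at $o_1$, and $P^*f=0$ elsewhere. Hence

$$\|A^*f\|^2=\tfrac12(1-\gamma^2)^2+\tfrac14\gamma^2q^2\le\tfrac94q^2. \tag{6}$$

*The required feature depends on $z$.* Let $x=(I-\delta P)^{-1}f\ge0$ and $x_a=x(o_a)$. Then

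$$x(e_i)=\delta^2\left(\frac{x_0+x_1}2+\frac38z_i(x_0-x_1)\right),$$

$$x_0=1+\delta(\gamma x_0+qx_1),\qquad x_1=\delta\gamma x_1+\delta^3q\,\frac{x_0+x_1}2.$$

Subtracting the last two equations and using $\delta^3\le\delta$,

$$(1-\delta\gamma)(x_0-x_1)\ge1-\tfrac12\delta q(x_0-x_1).$$

Since $q\le1-\delta$, we have $1-\delta\gamma+\frac12\delta q=1-\delta+\frac32\delta q\le\frac52(1-\delta)$. It follows that $x_0-x_1\ge\frac2{5(1-\delta)}$.

The identities $C=(I-\delta P)G$ and $(1-\eta)A=(I-\delta P)-\eta I$ give $C^{-1}f=(f-\eta x)/(1-\eta)$. On the entrances, this function equals a constant minus $\alpha z_i$, where

$$\alpha=\tfrac38\,\eta(1-\eta)\gamma^2(x_0-x_1)\ge\tfrac3{20}\,\gamma^2\theta_\eta\sqrt q.$$

Each entrance has mass $q/n$, so (5) implies

$$\mathrm{dist}(C^{-1}f,\mathcal F)\ge\tfrac3{20}\,\gamma^2\theta_\eta\,q\sqrt{1-\frac d{n-1}}.$$

By Lemma 3.2 and (6), the left side is at most $3q\,\mathrm{Err}_\eta$. □

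### B.3 Proof of Corollary 4.2

*Proof.* The upper bound is Theorem 3.1. Applying both parts of Theorem 4.1 to $\Phi^\circ$ and letting $n\to\infty$ gives $\rho\ge\gamma^2\theta_\eta/1000\ge\theta_\eta/4000$. For the single feature $\mathbf 1$, the solution of (1) does not depend on $\eta$ and the error is positive. Thus $\rho\ge1$. □

## C OMITTED PROOFS IN SECTION 5

Choosing $\mathcal F$ is equivalent to choosing $\mathcal B=C\mathcal F$. Let $K=C^{-1}$, and let $F_{\mathcal B}R$ be the unique $h\in\mathcal B$ with $R-Kh\perp\mathcal B$. Then

$$Cr_\eta=(C-F_{\mathcal B})R.$$

On $\mathcal B$, the operator $F_{\mathcal B}$ is the inverse of $\Pi_{\mathcal B}K|_{\mathcal B}$ and has positive definite symmetric part. On $\mathcal B^\perp$ it vanishes. In particular, both $F_{\mathcal B}$ and $F_{\mathcal B}^*$ have range $\mathcal B$. Moreover, $F_{\mathcal B}y=Cy$ whenever $Cy\in\mathcal B$, and $F_{\mathcal B}^*y=C^*y$ whenever $C^*y\in\mathcal B$.

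### C.1 A pivoting lemma

The next lemma uses Tucker's principal pivot transform (see Tsatsomeros, 2000). Mehrmann and Poloni (2012) choose a pivot of maximal volume to obtain entrywise bounds for Hermitian matrices. We maximize over all subspaces to obtain an operator-norm bound for nonsymmetric ones.

**Lemma C.1.** *Let $\Gamma$ be an operator with positive definite symmetric part on a finite-dimensional real inner product space $Y$, and let $s>0$. There is an orthogonal decomposition $Y=X\oplus X'$ such that, for all $y\in Y$,*

$$s^2\|y\|^2+\|\Gamma y\|^2\le17\left(\|\Pi_X\Gamma y\|^2+s^2\|\Pi_{X'}y\|^2\right).$$

*Proof.* By scaling, take $s=1$. Choose $X$ to maximize $\det(\Pi_X\Gamma|_X)$ over subspaces of all dimensions, with value $1$ for the zero subspace. These determinants are positive, and the maximum exists by compactness. The map $Sy=\Pi_X\Gamma y+\Pi_{X'}y$ is invertible. Define $N$ by

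$$NSy=\Pi_Xy+\Pi_{X'}\Gamma y.$$

Since $\langle Sy,NSy\rangle=\langle y,\Gamma y\rangle$, the symmetric part $N_+$ of $N$ is positive definite. Let $N_-$ be its skew part.

Take any orthonormal basis formed from bases of $X$ and $X'$, and let $\mathcal I$ index the basis of $X$. For a matrix $T$, let $T_{(\mathcal J)}$ have the rows of $T$ in $\mathcal J$ and the rows of the identity elsewhere. Its determinant is the principal minor of $T$ on $\mathcal J$. Comparing rows gives

$$N_{(\mathcal J)}\Gamma_{(\mathcal I)}=\Gamma_{(\mathcal I\triangle\mathcal J)}.$$

By maximality, every principal minor of $N$ is at most $1$, in every such basis.

The minors of order one show that both diagonal blocks of $N_+$ have norm at most $1$. By positivity, $\|N_+\|\le2$. A minor of order two equals the corresponding minor of $N_+$ plus the square of an entry of $N_-$. All entries of $N_-$ are thus at most $1$ in absolute value, in every such basis. Each of its four blocks therefore has norm at most $1$, so $\|N_-\|\le2$. Finally,

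$$\|y\|^2+\|\Gamma y\|^2=\|Sy\|^2+\|NSy\|^2\le17\|Sy\|^2.\qquad\square$$

### C.2 Proof of Theorem 5.1(i)

*Proof.* We may assume that $d$ is smaller than the number of state–action pairs. Let $\sigma=s_{d+1}(G)$ and $\|R\|\le1$.

*Case $\eta\sigma\le13/2$.* Let $\mathcal B$ be the sum of the top-$d$ left and right singular subspaces of $G$. The residual $r=r_\eta$ is orthogonal to $\mathcal B$, so $\|Gr\|$ and $\|G^*r\|$ are at most $\sigma\|r\|$. Since $C(R-r)\in\mathcal B$,

$$\tfrac12\|r\|^2\le\langle r,Cr\rangle=\langle C^*r,R\rangle\le(1+\eta\sigma)\|r\|.$$

Hence $\|Gr\|\le15\sigma$.

*Case $\eta\sigma>13/2$.* Let $s=s_{d+1}(C)\le1+\eta\sigma$. Let $U,V$ be the top-$d$ left and right singular subspaces of $C$, so that $CV=U$ and $C^*U=V$. Set

$$Z=U+V,\qquad\mathcal B_1=Z+CU,\qquad Y=\mathcal B_1\cap Z^\perp,\qquad F_1=F_{\mathcal B_1}.$$

Then $F_1=C$ on $Z$ and $F_1^*=C^*$ on $U$. Apply Lemma C.1 to $\Gamma=\Pi_YF_1|_Y$, and take $\mathcal B=Z\oplus X'$. Its dimension is at most $3d$.

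Let $h=F_{\mathcal B}R$, and write $\Pi_{\mathcal B_1}Kh=z+y$ with $z\in Z$ and $y\in Y$. Then

$$h=F_1(z+y)=Cz+F_1y.$$

From $R-Kh\perp\mathcal B$ we get $z=\Pi_ZR$ and $\Pi_{X'}y=\Pi_{X'}R$. From $h\perp X$ we get $\Pi_X\Gamma y=-\Pi_XCz$, whose norm is at most $s\|z\|$ because $X\perp U$. Lemma C.1 now gives

$$s^2\|y\|^2+\|\Gamma y\|^2\le17s^2. \tag{7}$$

Write $F_1y=\Gamma y+b$ with $b\in Z$. For $u\in U$, we have $\langle u,b\rangle=\langle C^*u,y\rangle=0$. Thus both $b$ and $y$ are orthogonal to $U$. Since $F_1b=Cb$,

$$\langle b,F_1b\rangle\le s\|b\|^2,\qquad|\langle y,F_1b\rangle|\le s\|y\|\|b\|.$$

Applying (3) to $\|b\|^2=\langle b,F_1y\rangle$ yields

$$\|b\|\le2\sqrt{s\|y\|\|\Gamma y\|}+s\|y\|\le2s\|y\|+\|\Gamma y\|.$$

By (7), $\|F_1y\|\le2\sqrt{34}\,s<12s$. Since $R-z\perp V$,

$$\|Cr_\eta\|=\|C(R-z)-F_1y\|\le13s.$$

Finally, $\|Cr\|\ge\eta\|Gr\|$ for every $r$, because $\langle r,Gr\rangle\ge0$. Hence $\|Gr_\eta\|\le13(1+\eta\sigma)/\eta\le15\sigma$. □

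### C.3 Proof of Theorem 5.1(ii)

*Proof.* Let $m=d-1$, $p=1/\tau$ and $n=\lfloor\tau^{1/6}\rfloor$. All $O(\cdot)$ constants below depend only on $m$. We take $\tau$ sufficiently large in terms of $m$. In particular, $n>2m$ and $\gamma\ge1/2$.

*Construction.* The states are $m$ rooms and a cycle of sites $i\in\mathbb Z_n$. For a function $y$ on the sites, let $(Ty)(i)=y(i)-(1-n^{-2})y(i+1)$. Let $b_1,\dots,b_{m-1}$ be a Euclidean orthonormal basis of the zero-sum vectors in $\mathbb R^m$. For $f\in\mathbb R^m$, define

$$g_f(i)=\frac1{7m^3n}\sum_{l=1}^{m-1}(b_l^\top f)\cos\frac{2\pi li}n,\qquad\ell_j(i)=\frac1m+n^2(Tg_{\mathbf e_j})(i),$$

where $\mathbf e_j$ is the $j$-th coordinate vector. Each cosine is mapped by $T$ to a function bounded by $7m/n$, so $|\ell_j(i)-1/m|\le m^{-3/2}$. Hence $\ell_j(i)>0$. Also $\sum_j\ell_j(i)=1$ and $\sum_i\ell_j(i)=n/m$.

Define a chain $P_0$ as follows.

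- From site $i$, move to room $j$ with probability $n^{-2}\ell_j(i)$, and otherwise to site $i+1$.
- From a room, move to a uniformly random site with probability $p$, and otherwise stay.

Mass $1$ on each site and $\tau/(mn)$ on each room is stationary. Our chain is $P=(1-\eta)I+\eta P_0$, which is irreducible and aperiodic. With $L=I-P_0$ and $\Lambda=\gamma(pI+L)$,

$$A=\eta\Lambda,\qquad K=(I+(1-\eta)\Lambda)^{-1}\Lambda.$$

The symmetric part of $\Lambda$ is positive definite, and $\|\Lambda\|\le3$. Using also $C=\eta(I+(1-\eta)\Lambda)G$, we obtain

$$\|Ky\|\le\|\Lambda y\|,\qquad\|K^*y\|\le\|\Lambda^*y\|,\qquad\|C-F_{\mathcal B}\|\le4\eta\,\mathrm{Err}_\eta. \tag{8}$$

*Reward regression.* The functions that vanish on the rooms and sum to zero on the sites form an invariant subspace of codimension $m+1=d$. On it, $\Lambda$ is circulant with eigenvalues

$$\zeta_l=\gamma\big(p+1-(1-n^{-2})e^{2\pi\mathrm il/n}\big),\qquad1\le l<n.$$

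These satisfy $|\zeta_l|\ge\gamma\sin(2\pi/n)\ge2/n$. Thus $\eta G$ has norm at most $n/2$ on this subspace, and

$$0<\eta\,W_0(d)\le n/2. \tag{9}$$

*Slow functions.* For zero-sum $f$, let $v_f$ equal $f$ on the rooms and zero on the sites. Extend $g_f$ by zero to the rooms, and put $u_f=v_f+g_f$. The definitions give

$$Lu_f=pv_f,\qquad L^*v_f=pv_f,\qquad\|v_f\|^2=98m^5\tau\|g_f\|^2.$$

By (8),

$$\|Ku_f\|\le3p\|v_f\|,\qquad\|K^*v_f\|\le2p\|v_f\|. \tag{10}$$

Let $\mathcal V$ and $\mathcal G$ be the spaces of all such $v_f$ and $g_f$. They are orthogonal, and each has dimension $m-1$. In the normalized cosine basis, the compression of $K$ to $\mathcal G$ is diagonal with entries

$$0\le\mathrm{Re}\,\frac{\zeta_l}{1+(1-\eta)\zeta_l}\le\mathrm{Re}\,\zeta_l+|\zeta_l|^2=O(n^{-2}),\qquad1\le l<m.$$

Lemma A.1 implies that $\|Ky\|^2$ and $\|K^*y\|^2$ are at most $2\langle y,Ky\rangle$. Hence, for $g,g'\in\mathcal G$,

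$$|\langle g,Kg'\rangle|\le O(n^{-2})\|g\|\|g'\|,\qquad\|K^*g\|\le O(n^{-1})\|g\|. \tag{11}$$

*Two groups of features are forced.* Let $\beta\in(0,1)$ be a small constant depending on $m$, and assume $n\ge1/\beta$. Suppose, for a contradiction, that

$$\dim\mathcal B\le3d-7=3(m-1)-1\qquad\text{and}\qquad\|C-F\|\le\varepsilon:=\beta n^2,$$

where $F=F_{\mathcal B}$. We have $u_f-FKu_f=(C-F)Ku_f$ and $v_f-F^*K^*v_f=(C-F)^*K^*v_f$. By (10), the vectors $u_f$, $v_f$ and $g_f$ all lie within $5\varepsilon p\|v_f\|$ of $\mathcal B$. Consequently, every $z\in Z:=\mathcal V\oplus\mathcal G$ satisfies

$$\mathrm{dist}(z,\mathcal B)\le\xi\|z\|,\qquad\xi=O(\varepsilon/\sqrt\tau)=O(\beta/n). \tag{12}$$

For small $\beta$ we have $\xi\le1/2$, so $\Pi_{\mathcal B}Z$ has dimension $2(m-1)$.

*A third group is forced.* The quotient $\mathcal B/\Pi_{\mathcal B}Z$ has dimension smaller than $\dim\mathcal G$. Thus there are a unit vector $g\in\mathcal G$ and $z\in Z$ with

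$$h:=Fg=\Pi_{\mathcal B}z.$$

Since $\|Cg\|\le1+n/2\le\varepsilon$, we have $\|h\|\le2\varepsilon$, and (12) gives $\|z\|\le4\varepsilon$. Since $g-Kh\perp\mathcal B$,

$$\|Kh\|^2\le2\langle h,Kh\rangle=2\langle h,g\rangle\le4\varepsilon.$$

Now decompose

$$1=\langle g,g-Kh\rangle+\langle K^*g,h-z\rangle+\langle g,Kz\rangle.$$

By (12) and $g-Kh\perp\mathcal B$, the first term is at most $\xi(1+2\sqrt\varepsilon)=O(\beta)$. By (11) and (12), the second is $O(\xi\varepsilon/n)=O(\beta^2)$.

For the third, write $z=u_f+g'$ with $g'\in\mathcal G$. Then $\|v_f\|\le\|z\|$ and $\|g'\|\le2\|z\|$. By (10) and (11), this term is $O((p+n^{-2})\varepsilon)=O(\beta)$.

We obtain $1=O(\beta)$, which is false for sufficiently small $\beta$. Therefore every $\mathcal B$ of dimension at most $3d-7$ has $\|C-F_{\mathcal B}\|>\beta n^2$. By (8) and (9),

$$W_\eta(3d-7)\ge\frac{\beta n^2}{4\eta}\ge\frac{\beta n}2\,W_0(d)\ge\frac\beta4\,\tau^{1/6}\,W_0(d).\qquad\square$$
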